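# A Second Order Dynamical System for Lipschitz-Type Equilibrium Problems in ℝⁿ Has a Unique Regular Flow

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence of the second order proximal dynamical system for strongly pseudo-monotone equilibrium problems is known under a Lipschitz-type condition, but uniqueness of its trajectories is known only under a stronger one. We ask what the weaker condition determines by itself. It makes the proximal mapping locally Hölder continuous with exponent 1/2, and no better, so trajectories can branch. We prove that in $\mathbb R^n$, for locally bounded coefficients, the system nevertheless has exactly one regular flow. This means one selection of trajectories, up to a null set of initial data, that compresses phase space volume by at most a bounded factor on bounded time intervals. An explicit discretization converges to this flow. If the bifunction is also concave in its first variable, then almost every initial datum has only one trajectory. The first order system may have no regular flow. The main step is a uniqueness theorem for regular flows of Newton's equation with a bounded force having half a derivative in $L^2$, which lowers the exponent 3/4 of Champagnat and Jabin.

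**Keywords** Equilibrium problem · Lipschitz-type condition · Second order dynamical system · Regular Lagrangian flow · Velocity averaging

**Mathematics Subject Classification** 47J20 · 49J40 · 34A12 · 35Q83

## 1 Introduction

Throughout, $C\subset\mathbb R^n$ is nonempty, closed and convex, and $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ vanishes on the diagonal and is convex in its second variable. We write $|\cdot|$ for the Euclidean norm. The equilibrium problem [4] asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. For every $\lambda>0$, its solutions are the fixed points of

$$\psi_\lambda(x)=\operatorname*{argmin}_{y\in C}\Big\{\lambda f(x,y)+\tfrac12|y-x|^2\Big\}.$$

Vuong and Strodiot [17] approached these points by a first order dynamical system. Vinh, Tran and Vuong [16], building on [5], introduced the second order system

$$\ddot x+\alpha(t)\dot x+\beta(t)\big(x-\psi_\lambda(x)\big)=0,\qquad x(0)=x_0,\quad \dot x(0)=v_0. \tag{1}$$

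For suitable parameters they proved that every trajectory converges exponentially, provided that $f$ is strongly pseudo-monotone and satisfies the Lipschitz-type condition

$$f(x,y)+f(y,z)\ge f(x,z)-L|x-y||y-z|\qquad\forall x,y,z\in\mathbb R^n. \tag{2}$$

Their existence and uniqueness theorem has a different hypothesis, the Lipschitz continuity of $\psi_\lambda$. They derive it from Antipin's stronger condition [2]

$$\big|[f(x,y)-f(x,z)]-[f(u,y)-f(u,z)]\big|\le L|x-u||y-z|. \tag{3}$$

Recent work on related second order systems also relies on a Lipschitz right-hand side [13, 15]. For variational inequalities, (2) and (3) both say that the operator is Lipschitz, so the gap between them concerns general bifunctions only.

In this paper we ask whether (2) alone determines the dynamics of (1). It does not determine every trajectory. Away from the solution, $\psi_\lambda$ can be an arbitrary small 1/2-Hölder mapping, even for strongly monotone $f$, and (1) can have several solutions with the same initial data (Section 6). The answer becomes positive when the trajectories are considered together. Assume (2), and let $\alpha,\beta$ be locally bounded.

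- System (1) has a regular flow in the sense of DiPerna, Lions and Ambrosio, unique up to a null set of initial data. An explicit finite difference scheme converges to it (Theorem 2).
- If $f(\cdot,y)$ is also concave, then for almost every initial datum (1) has no other solution at all (Theorem 3).

No monotonicity is needed, but the second order is essential. The first order system can collapse an open set onto a line and then branch (Example 3).

The known theory of rough flows does not cover (1). Regular flows are unique for Sobolev and $BV$ fields with bounded divergence [1, 6, 11]. For Newton's equation $\ddot X=F(X)$ in arbitrary dimension, the lowest Sobolev exponent for general forces that we know of is due to Champagnat and Jabin [8], who treat bounded forces in $H^{3/4}$. A 1/2-Hölder function need not belong to any of these classes. In Theorem 1 we prove uniqueness for bounded, time-dependent forces such that

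$$\|F(t,\cdot+h)-F(t,\cdot)\|_{L^2(\mathbb R^n)}\le A|h|^{1/2}\qquad\text{for all }t,h. \tag{4}$$

This class contains $H^{1/2}\cap L^\infty$ and all compactly supported 1/2-Hölder forces. Condition (2) requires exactly this endpoint.

As in [8], we use the fact that integration along trajectories smooths the force. Along straight lines the gain is half a derivative, by the averaging lemma [12]. At spatial scale $r$, however, a trajectory is only guaranteed to look straight for a time $\sqrt r$. Our main estimate keeps the full gain for times of order $|\log r|^{-5/3}$, outside a small set of trajectories.

Section 2 contains definitions and the Hölder estimate. Section 3 proves the averaging estimate, and Section 4 the uniqueness theorem. Section 5 treats (1) and its discretization. Examples are given in Section 6.

## 2 Preliminaries

We assume that $\alpha,\beta:[0,\infty)\to[0,\infty)$ are Borel and locally bounded. Lebesgue measure is denoted by $\mathcal L$. A *solution* of a second order equation is a $C^1$ curve with locally absolutely continuous derivative that satisfies the equation almost everywhere.

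**Definition 1** A finite Borel measure $\mu$ on $C^1([0,T];\mathbb R^n)$ has *bounded compression* if there is $M$ such that

$$\mu\{X:(X(t),\dot X(t))\in E\}\le M\mathcal L(E) \tag{5}$$

for all $t\in[0,T]$ and all Borel sets $E\subset\mathbb R^{2n}$.

**Definition 2** [1, 11] A *regular flow* of (1) is a Borel map $z=(x_0,v_0)\mapsto x(\cdot;z)\in C^1([0,\infty);\mathbb R^n)$ such that:

(i) $x(\cdot;z)$ solves (1) for almost every $z$;

(ii) for every $T$ there is $M$ with $\mathcal L\{z:(x(t;z),\dot x(t;z))\in E\}\le M\mathcal L(E)$ for all $t\le T$ and all Borel sets $E$.

When $\psi_\lambda$ is Lipschitz, the classical flow is regular by Liouville's formula.

We shall use the optimality condition [16, Lemma 1]: if $z=\psi_\lambda(x)$, then

$$\lambda\big(f(x,y)-f(x,z)\big)\ge\langle x-z,y-z\rangle\qquad\forall y\in C. \tag{6}$$

**Proposition 1** *If (2) holds, then $\psi_\lambda$ has at most linear growth and is 1/2-Hölder continuous on bounded sets.*

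*Proof* Fix $p\in C$ and put $g_x(y)=f(x,y)-f(x,p)$. This function is convex, $g_x(p)=0$, and (2) gives

$$g_x(y)\le f(p,y)+L|x-p||y-p|.$$

Hence a subgradient $s_x$ of $g_x$ at $p$ satisfies $|s_x|\le K+L|x-p|$, where $K=\max_{|y-p|=1}f(p,y)$. Taking $y=p$ in (6) yields $|\psi_\lambda(x)-p|\le|x-p|+\lambda|s_x|$, which is the growth bound.

Since also $g_x(y)\ge-|s_x||y-p|$, the values $g_x(y)$ are bounded for bounded $x,y$. By convexity the functions $g_x$ are then equi-Lipschitz on bounded sets. Thus, for $x,u$ in a ball $B$,

$$|f(x,u)|=|g_x(u)-g_x(x)|\le K_B|x-u|.$$

Put $z=\psi_\lambda(x)$ and $w=\psi_\lambda(u)$. Adding two instances of (6) gives

$$|z-w|^2\le\langle x-u,z-w\rangle+\lambda\big[f(x,w)-f(u,w)+f(u,z)-f(x,z)\big].$$

By (2), the bracket is at most $f(x,u)+f(u,x)+L|x-u|(|u-w|+|x-z|)$. So $|z-w|^2\le K_B'|x-u|$. ∎

By the Carathéodory existence theorem and Gronwall's inequality, (1) therefore has global solutions for all data. Solutions starting in a bounded set are uniformly bounded in $C^1([0,T])$.

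## 3 An averaging estimate

Fix $V\ge1$, and let $\mathcal K$ be the set of curves $X\in W^{2,\infty}((0,1);\mathbb R^n)$ with $|X|,|\dot X|,|\ddot X|\le V$. In this section the constants in $\lesssim$ and $O(\cdot)$ depend only on $n$ and $V$.

For an interval $I=[a,b]\subset[0,1]$ and functions with values in a Euclidean space, set

$$\|\phi\|_I=\max_I|\phi|+|I|^{1/2}\|\dot\phi\|_{L^2(I)},\qquad \|u\|_I^*=\sup_{\|\phi\|_I\le1}\Big|\int_I\langle\phi,u\rangle\,dt\Big|.$$

The first norm is submultiplicative and does not increase under restriction to a subinterval. Hence the second is subadditive over partitions of $I$. Also $\|u\|^*_I\le\|u\|_{L^1(I)}$, and integration by parts gives

$$\|u\|_I^*\le\Big|\int_Iu\Big|+\Big(\frac1{|I|}\int_I\Big|\int_s^bu\Big|^2ds\Big)^{1/2}. \tag{7}$$

For $z=(p,q)\in\mathbb R^{2n}$ we use in this section the norm $|z|=\max\{|p|,|q|\}$. Let $\ell_z$ be the affine curve with $\ell_z(a)=p$ and $\ell_z(b)=q$, so that $\|\ell_z\|_I\le3|z|$. For a curve $Z$, put

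$$z_I(Z)=(Z(a),Z(b)),\qquad e_I(Z)=Z-\ell_{z_I(Z)}.$$

**Lemma 1** *For $Z\in W^{2,1}(I;\mathbb R^n)$,*

$$\|e_I(Z)\|_I\le4|I|\|\ddot Z\|_I^*,\quad |Z(b)-Z(a)-|I|\dot Z(a)|\le2|I|\|\ddot Z\|_I^*,\quad|\dot Z(b)-\dot Z(a)|\le\|\ddot Z\|_I^*. \tag{8}$$

*Suppose moreover that $|I|\|\ddot Z\|_I^*\le\varepsilon(\|Z\|_I+r)$, with $r>0$ and $\varepsilon\le1/40$. Then the numbers*

$$\|Z\|_I+r,\qquad|z_I(Z)|+r,\qquad|Z(a)|+|I||\dot Z(a)|+r$$

*are comparable up to absolute constants, and $\|e_I(Z)\|_I\lesssim\varepsilon(|z_I(Z)|+r)$.*

*Proof* For $e=e_I(Z)$ we have $\|e\|_I^2\le4|I|\int_I|\dot e|^2=-4|I|\int_I\langle e,\ddot Z\rangle$, which gives the first inequality. The other two follow by testing $\ddot Z$ against $b-t$ and $1$.

Put $D=\|Z\|_I+r$ and $d=|Z(a)|+|I||\dot Z(a)|$. Under the additional hypothesis, (8) gives

$$|z_I(Z)|\le\|Z\|_I\le3|z_I(Z)|+4\varepsilon D,\qquad|z_I(Z)|\le d+2\varepsilon D,\qquad d\le3|z_I(Z)|+2\varepsilon D.$$

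The remaining claims follow by absorbing the multiples of $\varepsilon D$. ∎

Let $\mathcal T_r$ be the space of real functions $g\in L^2((0,1)\times\mathbb R^n)$ whose Fourier transform in $x$ is supported in $\{1/(2r)\le|\xi|\le2/r\}$. Its norm is denoted by $\|g\|_2$. The space is stable under multiplication by bounded functions of $t$ and under $\partial_i=\partial/\partial x_i$, with $\|\partial_ig\|_2\le2\|g\|_2/r$. Taking $G_i=\partial_i\Delta^{-1}g$, we also have

$$g=\sum_i\partial_iG_i,\qquad G_i\in\mathcal T_r,\qquad\|G_i\|_2\le2r\|g\|_2. \tag{9}$$

We write $g(X)$ for the function $t\mapsto g(t,X(t))$. The next lemma is the dual form of the classical averaging lemma [12].

**Lemma 2** *For $g\in\mathcal T_r$ and $V'>0$,*

$$\int_{|v|\le V'}\int_{\mathbb R^n}\Big|\int_Ig(t,x+(t-a)v)\,dt\Big|^2dx\,dv\le4\pi(2V')^{n-1}r\|g\|_2^2.$$

*Proof* By Plancherel's theorem in $x$, the left side equals

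$$\int_{\mathbb R^n}\int_{|v|\le V'}\Big|\int_I\hat g(t,\xi)e^{i(t-a)\langle\xi,v\rangle}dt\Big|^2dv\,d\xi.$$

Integration over the component of $v$ parallel to $\xi$ gives at most $2\pi|\xi|^{-1}\int_I|\hat g(t,\xi)|^2dt$. The other components contribute a factor of at most $(2V')^{n-1}$. ∎

Estimates of this kind survive perturbations of size $O(r)$. Define

$$M_I^\rho(g,X)=\sup_{\|h\|_I\le\rho r}\|g(X+h)\|_I^*.$$

**Lemma 3** *Let $(\gamma_z)$ be a measurable family of curves on $I$, indexed by a $\sigma$-finite measure space. Suppose that $\|\int_Ig(\gamma_z)\,dt\|_{L^2_z}\le B\|g\|_2$ for all $g\in\mathcal T_r$. Then, for all $\rho\ge0$ and $g\in\mathcal T_r$,*

$$\big\|M_I^\rho(g,\gamma_z)\big\|_{L^2_z}\le2e^{2n\rho}B\|g\|_2,$$

$$\Big\|\sup_{\|h\|_I\le\rho r}\|g(\gamma_z+h)-g(\gamma_z)\|_I^*\Big\|_{L^2_z}\le2(e^{2n\rho}-1)B\|g\|_2.$$

*Proof* Apply the hypothesis to $g\mathbf 1_{[s,b]}$ and use (7). This proves the first estimate for $\rho=0$. The function $g(t,\cdot)$ is entire of exponential type, so Taylor's series and submultiplicativity give

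$$\|g(\gamma_z+h)-g(\gamma_z)\|_I^*\le\sum_{|\mathbf m|\ge1}\frac{(\rho r)^{|\mathbf m|}}{\mathbf m!}\|(\partial^{\mathbf m}g)(\gamma_z)\|_I^*.$$

Apply the case $\rho=0$ to each term, and use $\|\partial^{\mathbf m}g\|_2\le(2/r)^{|\mathbf m|}\|g\|_2$. Both estimates follow. ∎

Let $\mathcal D$ be the family of intervals $[i2^{-l-1},(i+2)2^{-l-1}]\subset[0,1]$, with integers $i,l\ge0$. The *children* of $I\in\mathcal D$ are its left half, its middle half and its right half. They belong to $\mathcal D$.

The following result extends Lemma 2 to families of curves whose *differences* are nearly affine. Its proof is an induction on the time scale in which each step loses a factor close to one. Inductions of that type are familiar in harmonic analysis; see for instance [3].

**Proposition 2** *There is $c=c(n,V)\in(0,1/40]$ with the following property. Let $\mu$ be a measure on $\mathcal K$ satisfying (5) with $M=1$. Let $r=2^{-k}$ with $k\ge1$, let $0<\tau\le1$, and let $I_0\in\mathcal D$ with $|I_0|\le\tau$. Suppose that a Borel set $\mathcal G\subset\mathcal K$ satisfies*

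$$|I|\,\|\ddot X-\ddot Y\|_I^*\le c\,(|I|/\tau)^{1/2}\big(\|X-Y\|_I+r\big) \tag{10}$$

*for all $X,Y\in\mathcal G$ and all $I\in\mathcal D$ with $I\subset I_0$ and $|I|\ge r$. Then*

$$\int_{\mathcal G}M^1_{I_0}(g,X)^2\,d\mu(X)\lesssim r\|g\|_2^2\qquad\forall g\in\mathcal T_r.$$

*Proof* Suppose first that $|I_0|\le\sqrt r$. Each $X\in\mathcal K$ is then within $2Vr$, in the norm $\|\cdot\|_{I_0}$, of its tangent line at the left endpoint. The claim follows from (5) and Lemmas 2 and 3.

Now let $|I_0|>\sqrt r$ and $\mathcal G\ne\emptyset$. We consider the intervals $I\in\mathcal D$ with $I\subset I_0$ and $|I|>\sqrt r/2$. All lengths are powers of two, so these intervals satisfy $|I|\ge r$. Put

$$\eta_I=(|I|/\tau)^{1/4},\qquad\varepsilon_I=c\eta_I^2,\qquad R_I=r/\eta_I\ge r.$$

The implied constants below do not depend on $c$.

*Step 1: completing the family.* By (10) and Lemma 1,

$$\|e_I(X)-e_I(Y)\|_I\lesssim\varepsilon_I\big(|z_I(X)-z_I(Y)|+r\big)\qquad(X,Y\in\mathcal G).$$

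Choose a maximal subfamily of $\mathcal G$ whose points $z_I(X)$ are $r$-separated. On these points the map $z_I(X)\mapsto e_I(X)$ is $O(\varepsilon_I)$-Lipschitz. Its values lie in $H^1_0(I;\mathbb R^n)$, where $\|e\|_I$ is within a factor two of the Hilbert norm $|I|^{1/2}\|\dot e\|_{L^2}$.

Extend the map by Kirszbraun's theorem and mollify it at scale $r$. We obtain a smooth $O(\varepsilon_I)$-Lipschitz map $E_I:\mathbb R^{2n}\to H_0^1(I;\mathbb R^n)$ with

$$\|E_I(z)-e_I(X)\|_I\lesssim\varepsilon_I\big(|z-z_I(X)|+r\big)\qquad(z\in\mathbb R^{2n},\ X\in\mathcal G). \tag{11}$$

Set

$$\gamma^I_z=\ell_z+E_I(z),\qquad U_I=\{z:\operatorname{dist}(z,z_I(\mathcal G))<R_I\}.$$

Let $K_I$ be the least constant such that

$$\int_{U_I}\Big|\int_Ig(\gamma_z^I)\,dt\Big|^2dz\le K_I\,r|I|^n\|g\|_2^2\qquad\forall g\in\mathcal T_r.$$

We show in Steps 2–4 that $K_{I_0}\lesssim1$.

*Step 2: the shortest intervals.* Let $\sqrt r/2<|I|\le\sqrt r$. Then $R_I\le r|I|^{-1/4}\le4|I|$. For $z=(p,q)\in U_I$ we therefore have $|q-p|\le(V+8)|I|$. By (8) and (11),

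$$\|E_I(z)\|_I\lesssim|I|^2+\varepsilon_IR_I\lesssim r.$$

Lemma 2, with $(p,q)=(x,x+|I|v)$, and Lemma 3 give $K_I\lesssim1$.

*Step 3: restriction to a child.* Let $|I|>\sqrt r$, and drop the index $I$ from $\eta,\varepsilon,R,\gamma_z$. Let $K'$ be the largest of the constants $K_J$ of the three children, which is finite by induction. Put

$$B^2=K'r|I|^n,\qquad U^+=\{z:\operatorname{dist}(z,z_I(\mathcal G))<1.1R\}.$$

Fix a child $J$, and let $\pi(z)=z_J(\gamma_z)$. The map $\pi$ is an $O(\varepsilon)$-Lipschitz perturbation of one of three fixed linear maps, each of determinant $2^{-n}$. If $c$ is small, $\pi$ is injective and its Jacobian is at least $2^{-n}(1-O(\varepsilon))$.

Given $z\in U^+$, choose $X\in\mathcal G$ with $|z-z_I(X)|<1.1R$. By (11),

$$\gamma_z=X+\ell_{z-z_I(X)}+\omega,\qquad\|\omega\|_I\lesssim\varepsilon R.$$

For small $c$ it follows that

$$|\pi(z)-z_J(X)|\le1.1R+O(\varepsilon R)<2^{1/4}R=R_J.$$

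Thus $\pi(U^+)\subset U_J$. On $J$ we have

$$\gamma_z-\gamma^J_{\pi(z)}=e_J(\omega)+e_J(X)-E_J(\pi(z)).$$

By (11), the $\|\cdot\|_J$ norm of this difference is $O(\varepsilon R)=O(\eta r)$.

We now change variables by $\pi$, use $2^n|J|^n=|I|^n$, and apply the second estimate of Lemma 3 with $\rho=O(\eta)$. This gives

$$\Big\|\int_Jg(\gamma_z)\,dt\Big\|_{L^2(U^+)}\le(1+O(\eta))B\|g\|_2. \tag{12}$$

Adding (12) for the left and right halves and applying Lemma 3 again, we get the cruder bound

$$\big\|\,\|g(\gamma_z)\|_I^*\,\big\|_{L^2(U^+)}\lesssim B\|g\|_2. \tag{13}$$

*Step 4: almost orthogonality.* Write $\sigma=(t-a)/|I|$ and $S[g](z)=\int_Ig(\gamma_z)\,dt$. Recall that $\gamma_z=(1-\sigma)p+\sigma q+E_I(z)$. For the operators $D_i^0=\partial_{p_i}+\partial_{q_i}$ and $D_i^1=\partial_{q_i}$, the chain rule gives

$$D_i^0S[g]=S[\partial_ig]+\mathrm{err},\qquad D_i^1S[g]=S[\sigma\partial_ig]+\mathrm{err}. \tag{14}$$

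Each error has the form $\int_I\langle(\nabla g)(\gamma_z),DE_I(z)\rangle\,dt$, where $\|DE_I(z)\|_I\lesssim\varepsilon$. By (13), its $L^2(U^+)$ norm is $O(\varepsilon r^{-1}B\|g\|_2)$.

Take a Lipschitz function $w$ with $\mathbf 1_{U_I}\le w\le\mathbf 1_{U^+}$ and $|\nabla w|\lesssim1/R$. It has compact support. We claim that, for $g,g'\in\mathcal T_r$,

$$Q(g,g'):=\int w\,\big(S[\sigma g]S[g']-S[g]S[\sigma g']\big)\,dz=O\big(\eta B^2\|g\|_2\|g'\|_2\big). \tag{15}$$

Decompose $g$ as in (9). By (13) and (14), up to an error $O(\varepsilon B^2\|g\|_2\|g'\|_2)$, the term $Q(\partial_iG_i,g')$ equals

$$\int w\,\big(D_i^1S[G_i]\;S[g']-D_i^0S[G_i]\;S[\sigma g']\big)\,dz.$$

Integration by parts turns this into

$$-\int S[G_i]\big(D_i^1w\;S[g']-D_i^0w\;S[\sigma g']\big)\,dz-\int w\,S[G_i]\big(D_i^1S[g']-D_i^0S[\sigma g']\big)\,dz.$$

Here $\|S[G_i]\|_{L^2(U^+)}\lesssim rB\|g\|_2$. The first integral is therefore $O((r/R)B^2\|g\|_2\|g'\|_2)$. In the second, the main terms of (14) are both $S[\sigma\partial_ig']$ and cancel, which leaves $O(\varepsilon B^2\|g\|_2\|g'\|_2)$. Since $r/R=\eta$ and $\varepsilon\le\eta$, this proves (15).

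We now localize as in the IMS formula [10]. Fix smooth functions $\phi_1,\phi_2,\phi_3$ on $[0,1]$, supported in $[0,\frac12]$, $[\frac14,\frac34]$ and $[\frac12,1]$ respectively, with $\sum\phi_i^2=1$. The smooth function $1-\sum\phi_i(\sigma)\phi_i(\sigma')$ vanishes for $\sigma=\sigma'$. Divide it by $\sigma-\sigma'$ and expand a smooth periodic extension of the quotient in a Fourier series. This gives

$$1-\sum_i\phi_i(\sigma)\phi_i(\sigma')=(\sigma-\sigma')\sum_lc_lu_l(\sigma)\tilde u_l(\sigma'),\qquad|u_l|,|\tilde u_l|\le1,\quad\sum_l|c_l|\lesssim1.$$

Consequently

$$\int wS[g]^2dz=\sum_i\int wS[\phi_ig]^2dz+\sum_lc_lQ(u_lg,\tilde u_lg).$$

Apply (12) to the first sum and (15) to the second. Since $\sum_i\|\phi_ig\mathbf 1_I\|_2^2\le\|g\|_2^2$, we obtain

$$K_I\le(1+O(\eta_I))K'.$$

The numbers $\eta_I\le1$ decrease geometrically from one generation to the next. Together with Step 2, this yields $K_{I_0}\lesssim1$.

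*Step 5: return to $\mathcal G$.* Let $I=I_0$. If $X\in\mathcal G$ and $|z-z_I(X)|<r$, then $z\in U_I$, and $\|X-\gamma_z^I\|_I\lesssim r$ by (11). Hence $M_I^1(g,X)\le M_I^\rho(g,\gamma^I_z)$ for some fixed $\rho\lesssim1$.

For a given $z$, any two such curves $X,Y$ satisfy $|X(a)-Y(a)|+|I||\dot X(a)-\dot Y(a)|\lesssim r$, by Lemma 1. By (5), they form a set of $\mu$-measure $O(r^{2n}|I|^{-n})$. Averaging over the ball $|z-z_I(X)|<r$ and using Fubini's theorem and Lemma 3, we conclude that

$$\int_{\mathcal G}M_I^1(g,X)^2d\mu\lesssim|I|^{-n}\int_{U_I}M_I^\rho(g,\gamma_z^I)^2dz\lesssim r\|g\|_2^2.\qquad∎$$

## 4 Uniqueness for forces with half a derivative

Proposition 2 deduces averaging from (10). For solutions of Newton's equation, averaging in turn implies (10), outside a small set. We combine the two implications by an induction on the ratio of time scale to spatial scale.

**Theorem 1** *Let $F:[0,1]\times\mathbb R^n\to\mathbb R^n$ be bounded and Borel, and assume (4). Let $\mu$ be a finite measure with bounded compression that is concentrated on solutions of $\ddot X=F(t,X)$. Then $X\mapsto(X(0),\dot X(0))$ is injective on a Borel set of full $\mu$-measure.*

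*Proof* Split the initial data into countably many bounded sets and multiply $\mu$ by a constant. We may then assume that $\mu$ is carried by $\mathcal K$ for some $V$, and that $M=1$. Constants may now depend on $F$ as well.

Take a Littlewood–Paley decomposition $F=\sum_{j\ge0}F_j$ in the variable $x$. Since $F$ is bounded, $F_0$ is Lipschitz in $x$, with some constant $L_0$. For $j\ge1$ the convolution kernels have mean zero. Hence (4) gives $\|F_j(t,\cdot)\|_{L^2}\lesssim2^{-j/2}$, and the components of $F_j$ lie in $\mathcal T_{2^{-j}}$. By (5), there is a Borel set $\Omega_1\subset\mathcal K$ of full measure on which $\ddot X=\sum_jF_j(X)$ in $L^1(0,1)$.

*Step 1: an estimate for pairs of curves.* Set $m_0(X,I)=L_0|I|$ and, for $j,k\ge1$,

$$m_j(X,I)=\sup_{\|h\|_I\le2^{-j}}\Big(2^j\|F_j(X+h)\|_I^*+\|(\nabla F_j)(X+h)\|_I^*\Big),$$

$$\nu_k(X,I)=\sum_{j\ge0}\min\{1,2^{k-j}\}\,m_j(X,I).$$

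These functions are lower semicontinuous in $X$ and subadditive over partitions of $I$. For $j\ge1$,

$$\|F_j(X)-F_j(Y)\|_I^*\le\min\{\|X-Y\|_I,2^{-j}\}\big(m_j(X,I)+m_j(Y,I)\big).$$

Indeed, if $\|X-Y\|_I\le2^{-j}$, we integrate $\nabla F_j$ along the segment from $X$ to $Y$. Otherwise we use the triangle inequality. Summing over $j$ gives, for $X,Y\in\Omega_1$,

$$\|\ddot X-\ddot Y\|_I^*\le\big(\nu_k(X,I)+\nu_k(Y,I)\big)\big(\|X-Y\|_I+2^{-k}\big). \tag{16}$$

*Step 2: a large set of good curves.* Fix $\theta\in(0,1]$ and put $\tau_k=\theta k^{-5/3}$. Call $(k,I)$ *admissible* if $k\ge1$, $I\in\mathcal D$ and $2^{-k}\le|I|\le\tau_k$. Its *rank* is the positive integer $2^k|I|$. A curve $X$ is *good* for this pair if

$$|I|\,\nu_k(X,I)\le\tfrac c2\,(|I|/\tau_k)^{1/2}. \tag{17}$$

Let $\Omega_\kappa$ consist of the curves in $\Omega_1$ that are good for all admissible pairs of rank less than $\kappa$.

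Suppose that $j\ge1$, $J\in\mathcal D$, $|J|\le\tau_j$ and $2^j|J|<\kappa$. By (16) and (17), Proposition 2 applies with $\mathcal G=\Omega_\kappa$, $I_0=J$, $r=2^{-j}$ and $\tau=\tau_j$. The components of $2^jF_j\mathbf 1_J$ and $\nabla F_j\mathbf 1_J$ have squared $L^2$ norm $O(2^j|J|)$. Hence

$$\|m_j(\cdot,J)\|_{L^2(\Omega_\kappa,\mu)}\lesssim|J|^{1/2}. \tag{18}$$

Now let $(k,I)$ be admissible of rank $\kappa$.

- For $1\le j\le k$, apply (18) to the left and right halves of $I$.
- For $j=k+d$ with $d\ge1$, divide $I$ into $2^{d+1}$ equal intervals $J$. They satisfy $2^j|J|=\kappa/2$. They also satisfy $|J|\le\tau_j$, because $(1+d)^{5/3}\le2^{d+1}$. So (18) applies to each of them.

By subadditivity,

$$\|\nu_k(\cdot,I)\|_{L^2(\Omega_\kappa,\mu)}\lesssim\Big(k+\sum_{d\ge1}2^{-d}2^{d/2}\Big)|I|^{1/2}\lesssim k|I|^{1/2}. \tag{19}$$

By Chebyshev's inequality, the curves in $\Omega_\kappa$ that violate (17) have measure $O(k^2\tau_k|I|^2)$.

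Put $\Omega^\theta=\bigcap_\kappa\Omega_\kappa$. Every curve in $\Omega_1\setminus\Omega^\theta$ violates (17) for some pair of least rank. There are at most $2/s$ intervals of length $s$ in $\mathcal D$. Therefore

$$\mu(\Omega_1\setminus\Omega^\theta)\lesssim\sum_kk^2\tau_k\sum_{I\in\mathcal D,\ |I|\le\tau_k}|I|^2\lesssim\sum_kk^2\tau_k^2\lesssim\theta^2, \tag{20}$$

with constants independent of $\theta$.

*Step 3: good curves do not branch.* For large $k$, let $\mathcal P_k$ be the partition of $[0,1]$ into dyadic intervals whose common length lies in $(\tau_k/2,\tau_k]$. The pairs $(k,I)$ with $I\in\mathcal P_k$ are admissible. Put $N_k(X)=\sum_{I\in\mathcal P_k}\nu_k(X,I)$. By (19),

$$\|N_k\|_{L^2(\Omega^\theta,\mu)}\lesssim k\tau_k^{-1/2}=\theta^{-1/2}k^{11/6}.$$

Thus $\sum_i4^{-i}N_{2^i}$, summed over large $i$, is finite almost everywhere on $\Omega^\theta$. In particular, for almost every $X\in\Omega^\theta$,

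$$N_k(X)=o(k^2)\qquad\text{as }k=2^i\to\infty. \tag{21}$$

Let $X,Y\in\Omega^\theta$ satisfy (21) and have the same initial data. Put $Z=X-Y$ and

$$P(t)=|Z(t)|+\tfrac2k|\dot Z(t)|+2^{-k}.$$

For $I=[a,b]\in\mathcal P_k$, write $\nu_I=\nu_k(X,I)+\nu_k(Y,I)$, and note that $|I|\le2/k$. By (16), (17) and Lemma 1,

$$\|Z\|_I\lesssim P(a),\qquad\|\ddot Z\|_I^*\lesssim\nu_IP(a).$$

Then (8) gives

$$P(b)\le P(a)\Big(1+\tfrac k2|I|+O(\nu_I/k)\Big).$$

Since $P(0)=2^{-k}$, multiplying these inequalities yields

$$\max_{[0,1]}|Z|\lesssim2^{-k}\exp\Big(\frac k2+O\Big(\frac{N_k(X)+N_k(Y)}k\Big)\Big).$$

By (21) and $e^{1/2}<2$, the right side tends to zero along $k=2^i$. Hence $X=Y$.

Finally, the sets $\Omega^\theta$ increase as $\theta$ decreases. By (20), their union over $\theta=1,\frac12,\frac13,\dots$ has full measure. Remove from this union the countably many null sets on which (21) fails. Any two remaining curves lie in a common $\Omega^\theta$, so the remaining set has the required property. ∎

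**Remark 1** In Step 3, $N_k$ acts as a Lipschitz constant of the force at scale $2^{-k}$. The argument tolerates $N_k=o(k^2)$ because the equation has second order. This tolerance for a squared logarithm was exploited by Miot [14] for the Vlasov–Poisson system. Two-point estimates such as (16) follow the approach of Crippa and De Lellis [9].

## 5 The regular flow and convergence of a discrete system

For $h>0$, let $\alpha_k,\beta_k$ be the means of $\alpha,\beta$ over $[kh,(k+1)h]$. Starting from $z=(x_0,v_0)$, define

$$v_{k+1}=(1-h\alpha_k)v_k+h\beta_k\big(\psi_\lambda(x_k)-x_k\big),\qquad x_{k+1}=x_k+hv_{k+1}. \tag{22}$$

This is the finite difference scheme [16, (23)] with evaluation point $y_k=x_k$. Let $u^h(\cdot;z)$ be the piecewise affine function with $u^h(kh;z)=(x_k,v_k)$.

**Theorem 2** *Assume (2), let $\lambda>0$, and let $\alpha,\beta$ be locally bounded. Then (1) has a regular flow $x(\cdot;z)$, and any two regular flows agree for almost every $z$. Moreover, for every $T>0$ and every ball $B\subset\mathbb R^{2n}$,*

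$$\lim_{h\to0}\int_B\max_{0\le t\le T}\big|u^h(t;z)-(x(t;z),\dot x(t;z))\big|\,dz=0.$$

*Proof* Fix $T$ and $B$. We first check the following statement.

(U) If a finite measure with bounded compression is concentrated on solutions of (1) on $[0,T]$ with data in $\overline B$, then the initial datum determines the solution on a set of full measure.

Put $p(t)=\exp\int_0^t\alpha$ and $s=\int_0^tp^{-1}$. For $X(s)=x(t)$ we have $X'(s)=p(t)\dot x(t)$, and (1) becomes

$$X''=p^2\beta\,\big(\psi_\lambda(X)-X\big).$$

This change preserves bounded compression, and so does a linear rescaling of $s$ to $[0,1]$. All solutions in question remain in a fixed ball, so we may multiply the force by a smooth cutoff equal to one on that ball. By Proposition 1, the resulting force is bounded, compactly supported and 1/2-Hölder in space, uniformly in time. It therefore satisfies (4), and Theorem 1 gives (U).

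*Uniqueness.* Given two regular flows, apply (U) to the sum of the two images of $\mathcal L|_B$. The flows agree on $[0,T]$ for almost every $z\in B$.

*Existence and convergence.* By Proposition 1 and the discrete Gronwall inequality, the functions $u^h(\cdot;z)$ with $z\in B$ and $h\le1$ are uniformly bounded and equi-Lipschitz on $[0,T]$. They therefore lie in a compact subset of $C([0,T];\mathbb R^{2n})$. Summing (22) and using the continuity of $\psi_\lambda$ shows that every uniform limit of such functions, as $h\to0$, has the form $(x,\dot x)$ with $x$ a solution of (1).

One step of (22) consists of a dilation in $v$ and two shears. By Fubini's theorem it multiplies Lebesgue measure by $(1-h\alpha_k)^n$. Hence, for small $h$ and $kh\le T$, the image of $\mathcal L$ under $z\mapsto(x_k,v_k)$ is at most $M\mathcal L$, with $M$ independent of $h$ and $B$.

Let $h_i,h_i'\to0$. Along a subsequence, the images of $\mathcal L|_B$ under

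$$z\mapsto\big(u^{h_i}(\cdot;z),\,u^{h_i'}(\cdot;z)\big)$$

converge weakly. The limit is concentrated on pairs of solutions with equal initial data. Both of its marginals satisfy (5), because $|u^h(t)-u^h(h\lfloor t/h\rfloor)|=O(h)$. Applying (U) to the sum of the marginals, we see that the limit is concentrated on the diagonal. Thus

$$\int_B\max_{[0,T]}|u^{h_i}-u^{h_i'}|\,dz\to0$$

along the subsequence.

It follows that $(u^h)$ is Cauchy in $L^1(B;C([0,T];\mathbb R^{2n}))$ as $h\to0$. The limits for different $B$ and $T$ are consistent. They solve (1) for almost every $z$ and inherit the bound $M$, so they define a regular flow. ∎

Theorem 2 does not exclude further solutions outside the regular flow. Concavity in the first variable excludes them for almost all data. The proof uses a Lipschitz estimate whose constant depends on only one of the two points, as in Caravenna and Crippa [7].

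**Theorem 3** *In addition to the hypotheses of Theorem 2, let $f(\cdot,y)$ be concave for every $y\in C$. Then (1) has exactly one global solution for almost every $(x_0,v_0)$.*

*Proof* The function $\Phi(x,y)=\lambda f(x,y)+\frac12|y|^2-\langle x,y\rangle$ is concave in $x$ and 1-strongly convex in $y$. Its minimizer over $y\in C$ is $\psi_\lambda(x)$, and $u(x)=-\min_{y\in C}\Phi(x,y)$ is finite and convex. For $y=\psi_\lambda(x)$,

$$-2u(x)\ge\Phi(x+h,y)+\Phi(x-h,y)\ge-u(x+h)-u(x-h)+\tfrac12|y-\psi_\lambda(x+h)|^2.$$

Hence

$$|\psi_\lambda(x+h)-\psi_\lambda(x)|^2\le2\delta_x(h),\qquad\delta_x(h):=u(x+h)+u(x-h)-2u(x).$$

The function $\delta_x$ is convex and nonnegative. So $\delta_x(h)$ is at most its mean over $B(h,|h|)$, and thus at most $2^n$ times its mean over $B(0,2|h|)$.

The Laplacian $\Delta u$ is a nonnegative Radon measure. The mean of $u-u(x)$ over the sphere of radius $s$ about $x$ equals $c_n\int_0^st^{1-n}\Delta u(B(x,t))\,dt$. Therefore, for $|h|\le\varrho$,

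$$|\psi_\lambda(x+h)-\psi_\lambda(x)|\le c_n'\sqrt{\mathcal M(x)}\,|h|,\qquad\mathcal M(x)=\sup_{0<s\le2\varrho}\frac{\Delta u(B(x,s))}{s^n}. \tag{23}$$

The maximal function $\mathcal M$ is locally in weak $L^1$, so $\sqrt{\mathcal M}$ is locally integrable.

Fix $B$ and $T$. Choose $\varrho$ larger than the diameter of the region visited on $[0,T]$ by solutions with data in $B$. Their velocities are bounded, so Definition 2(ii) gives

$$\int_B\int_0^T\sqrt{\mathcal M(x(t;z))}\,dt\,dz<\infty.$$

For almost every $z\in B$ the inner integral is finite. For such $z$, (23) and Gronwall's inequality show that every solution with datum $z$ equals $x(\cdot;z)$ on $[0,T]$. ∎

**Remark 2** (i) In $\mathbb R^n$, the hypotheses of the convergence theorem [16, Theorem 2] include those of Theorem 2. They therefore determine a unique regular flow, whose trajectories converge exponentially to the solution of the equilibrium problem.

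(ii) We do not know whether Theorem 3 holds without concavity. Our convergence proof also does not cover the extrapolated evaluation point in [16, (24)], for which we have no bound on volume compression.

## 6 Examples

The exponent in Proposition 1 cannot be improved, because every small 1/2-Hölder mapping occurs as a proximal mapping outside a ball.

**Proposition 3** *There is $\varepsilon=\varepsilon(n)>0$ with the following property. Let $W:\mathbb R^n\to\mathbb R^n$ satisfy $|W|\le\varepsilon$ and $|W(x)-W(u)|^2\le\varepsilon|x-u|$ for all $x,u$. Then there is a bifunction $f$ satisfying the standing assumptions, condition (2) with $L=3/2$, and*

$$f(x,y)+f(y,x)\le-\tfrac34|x-y|^2,$$

*such that, for $C=\mathbb R^n$, we have $\psi_1(x)=W(x)$ whenever $|x|\ge3$.*

*Proof* Let $\varepsilon<1/2$ and define

$$\pi(x,y)=\sup_u\big\{|W(u)|^2-2\langle y,W(u)\rangle-\varepsilon|x-u|\big\}.$$

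This function is convex in $y$, is $O(\varepsilon)$-Lipschitz in both variables, and is $O(\varepsilon)$ for $|y|\le1$. Moreover

$$|y|^2+\pi(x,y)=\sup_u\{|y-W(u)|^2-\varepsilon|x-u|\}\ge0, \tag{24}$$

with equality at $y=W(x)$.

Fix smooth radial functions $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1(x)=0$ for $|x|\le2$ and $\chi_1(x)=1$ for $|x|\ge3$. Let $\chi_2(y)=1$ for $|y|\le1/2$ and $\chi_2(y)=0$ for $|y|\ge1$. Put

$$P(x,y)=\chi_1(x)\chi_2(y)\pi(x,y),\qquad f(x,y)=\tfrac12(|y|^2-|x|^2)+\langle x,y-x\rangle+P(x,y).$$

Then $P$ and its Lipschitz constant are $O(\varepsilon)$, and $P=0$ for $|x-y|\le1$. By the product rule, the distributional Hessian of $P(x,\cdot)$ is bounded below by $-O(\varepsilon)$ times the identity. So $f(x,\cdot)$ is convex for small $\varepsilon$, and

$$f(x,y)+f(y,x)\le-(1-O(\varepsilon))|x-y|^2.$$

Next,

$$f(x,y)+f(y,z)-f(x,z)=\langle y-x,z-y\rangle+\big[P(x,y)+P(y,z)-P(x,z)\big].$$

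The bracket is $O(\varepsilon)\min\{|x-y|,|y-z|\}$, and it vanishes when both distances are at most $1/2$. Hence (2) holds with $L=1+O(\varepsilon)$.

Finally, $\psi_1(x)$ minimizes the convex function $|y|^2+P(x,y)$. For $|x|\ge3$, (24) shows that $W(x)$ is a local minimizer of this function, and hence the global one. ∎

With $\delta=3/4$ and $L=3/2$, the value $\lambda=1$ satisfies the restriction $\lambda<4\delta/L^2$ of [16].

**Example 1** Let $W$ be a small multiple of the Weierstrass function $\sum_{j\ge0}2^{-j/2}\cos(2^j\langle x,e\rangle)\,e$, where $|e|=1$. Then $\psi_1$ belongs neither to $BV_{\rm loc}$ nor to $H^{3/4}_{\rm loc}$. Theorem 2 applies, while the uniqueness theorems quoted from [1, 6, 8, 11] do not.

In the next two examples $n=2$, $x=(\xi,\zeta)$ and $W=(0,W_2)$. We write $\bar\zeta$ for the projection of $\zeta$ onto $[-a,a]$. In both cases $|W|=O(a)$ and the Hölder constant of $W$ is $O(\sqrt a)$, so Proposition 3 applies for small $a>0$.

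**Example 2** (Uniqueness can fail for some data.) Let $\alpha\ge0$ and $\beta>0$ be constants, and take

$$W_2=\bar\zeta+\beta^{-1}\big(12\,a^{1/2}|\bar\zeta|^{1/2}+4\alpha\,a^{1/4}|\bar\zeta|^{3/4}\big).$$

Let $\xi$ solve $\ddot\xi+\alpha\dot\xi+\beta\xi=0$ with $\xi(0)=4$ and $\dot\xi(0)=0$. Substitution shows that both $(\xi(t),0)$ and $(\xi(t),at^4)$ solve (1) for small $t$, with $x_0=(4,0)$ and $v_0=0$. Both extend to global solutions.

**Example 3** (The first order system can have no regular flow.) Let $\chi(\xi)$ be the projection of $5-\xi$ onto $[-1,1]$, and take

$$W_2=\bar\zeta+a^{1/2}\chi(\xi)\operatorname{sgn}(\bar\zeta)|\bar\zeta|^{1/2}.$$

For $\xi\ge3$ and $|\zeta|\le a$, the system $\dot x=\psi_1(x)-x$ reads

$$\dot\xi=-\xi,\qquad\dot\zeta=a^{1/2}\chi(\xi)\operatorname{sgn}(\zeta)|\zeta|^{1/2}.$$

Put $t_1=\log(7/6)$, and start in the open rectangle $7<\xi<8$, $|\zeta|<at_1^2/4$. On $[0,t_1]$ we have $\chi(\xi)=-1$, so $|\zeta|^{1/2}$ decreases at rate $\sqrt a/2$ until it vanishes.

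Thus at time $t_1$ every solution from the rectangle lies on the line $\zeta=0$, and no selection of solutions compresses area by a bounded factor. Later, a solution may leave this line at any moment at which $3<\xi<5$. Every point of the rectangle therefore starts a continuum of trajectories. For the same bifunction, the second order system has a unique regular flow by Theorem 2.
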